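# When Is Constrained Discrimination Independent of the Prior Probabilities?

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Constrained discrimination maximizes the probability of correct classification while holding each intergroup misclassification rate to a limit, with judgment reserved on doubtful observations. The objective depends on the prior probabilities of the groups, yet in the simulations of Brooks and Lee the resulting classifier hardly does. We ask when one rule is exactly optimal for all priors. For normal groups with a common covariance matrix and means in general position, we answer the question for all sufficiently small limits. With three groups, such a rule exists if and only if the means are collinear or form an acute triangle. When the means span three or more dimensions, it exists if and only if they are the vertices of a simplex with no obtuse dihedral angle and no right-angled triangular face. For almost every configuration in which the priors matter, the cost of not knowing them is an explicit power of the limit. When they do not matter, the mixed integer programming classifier is strongly consistent whatever priors it is given.

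**Keywords:** constrained discriminant analysis, reserved judgment, prior probabilities, nonobtuse simplex, consistency.

## 2 Introduction

Prior probabilities are often the least reliable input to a classifier. The prevalence of a disease varies between clinics, and the composition of a training sample may reflect none of them. A Bayes rule changes with the priors. A rule that may reserve judgment has a chance of avoiding this dependence, because limits on its error rates can determine its boundaries.

Anderson [1] found the form of the optimal rule under such limits. Gallagher, Lee, and Patterson [9] estimated its parameters by a mixed integer program, known as DAMIP. Brooks and Lee [5] studied the consistency of DAMIP when the priors and densities are known. They also observed, in Section 5.2 of their paper, that a large change in the input priors had little effect on its classification matrices.

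Rules that are optimal for several objectives at once have been studied in related settings. Lehmann [13] builds multiple decision procedures from compatible optimal tests. For two groups, Lei [14] obtains the optimal regions from the Neyman–Pearson lemma, and Kalan et al. [12] give minimax learning rates. Sadinle et al. [16] prove simultaneous optimality for set-valued classifiers, whose regions may overlap.

The closest work on single-valued rules is that of Gangrade, Kag, and Saligrama [10], which has a two-group precursor in [11]. Under a bound on total error, they optimize each group's region separately and show that removing the overlaps costs at most twice that bound. They report still smaller overlaps in experiments. We borrow their decomposition. In our setting their argument bounds the cost of unknown priors by $(G-1)\alpha$, for $G$ groups and limit $\alpha$.

This work determines when that cost is exactly zero for normal groups and small $\alpha$ (Theorem 4.3). In almost all other configurations the cost is $\alpha^{\kappa+o(1)}$, with an explicit $\kappa>1$ (Theorem 4.4). To our knowledge, neither question has been treated before.

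The rest of this section fixes notation and lists the published results we use. Section 3 reduces the question to one about overlapping regions, and Section 4 answers it. Section 5 treats DAMIP. Section 6 applies the results to the configurations simulated in [5].

### 2.1 Anderson Optimal Rule

Let $\mathcal G=\{1,\dots,G\}$ with $G\ge2$. The groups are normal, with distinct means $\mu_h$ and a common nonsingular covariance matrix. We transform this matrix to the identity, so lengths and angles are those of the Mahalanobis metric. Write $\gamma_m=N(m,I)$ and $P_h=\gamma_{\mu_h}$, and let $f_h$ be the density of $P_h$. The standard normal upper tail is $\bar\Phi$.

A rule $\phi$ takes values in $\{0\}\cup\mathcal G$, where $0$ denotes reserved judgment. Given $\alpha\in(0,1)$, the rule is *feasible* if
$$P_i\{\phi=h\}\le\alpha,\qquad i,h\in\mathcal G,\ i\ne h.$$
As in the experiments of [5], the limit applies to rates within each group and is the same for all pairs.

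Put $B_h(\phi)=P_h\{\phi=h\}$. For positive priors $\pi$, the benefit of $\phi$ is $B_\pi(\phi)=\sum_h\pi_hB_h(\phi)$. An *Anderson optimal rule* is a feasible rule attaining the supremum $V(\pi)$ of the benefit over feasible rules.

**Definition 2.1.** The limit $\alpha$ is *prior-free* if one rule is Anderson optimal for every $\pi$. The *cost of unknown priors* is
$$\Delta(\alpha)=\inf_{\phi\text{ feasible}}\ \sup_\pi\ \bigl(V(\pi)-B_\pi(\phi)\bigr).$$

### 2.2 Convex Geometry and Log-Concavity

Let $K$ be the convex hull of the means and $d$ its dimension. The means are in *general position* if every $d+1$ of them are affinely independent. This is automatic when $G\le3$ or $G=d+1$. For $S\subset\mathcal G$, write $\mu_S=\{\mu_i:i\in S\}$.

A simplex is *nonobtuse* if no dihedral angle exceeds $90^\circ$. Equivalently, the inward normals of distinct facets have nonpositive inner products. We use the following facts.

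- **(F1)** A simplex is nonobtuse if and only if each vertex projects orthogonally into the closed opposite facet. Faces of nonobtuse simplices are nonobtuse [8].
- **(F2)** An irreducible symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse [2].
- **(F3)** A polytope of dimension $d\ge3$ whose facets are simplices, and whose vertices each lie on exactly $d$ edges, is a simplex [4].
- **(F4)** For convex $A$, the function $m\mapsto\gamma_m(A)$ is log-concave [15].
- **(F5)** If $y$ has density proportional to $e^{-W}$, with $W$ smooth and $\nabla^2W\succ0$, then $\operatorname{Var}\langle e,y\rangle\le E[e^T(\nabla^2W(y))^{-1}e]$ for every vector $e$ [3].

## 3 Reduction to One-Group Problems

We first optimize the region of one group without regard to the other regions. The following lemma is a case of the generalized Neyman–Pearson lemma [6].

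**Lemma 3.1.** *For each $h$ there are multipliers $\lambda_{ih}\ge0$, $i\ne h$, such that*
$$L_h=f_h-\sum_{i\ne h}\lambda_{ih}f_i,\qquad A_h=\{L_h>0\}$$
*satisfy $P_i(A_h)\le\alpha$ for $i\neq h$, with equality when $\lambda_{ih}>0$. For any such multipliers, $A_h$ is a nonempty, proper, open convex set. With $\beta_h=P_h(A_h)$, every measurable $A$ satisfies*
$$\beta_h-P_h(A)=\int_{A\triangle A_h}|L_h|+\sum_{i\ne h}\lambda_{ih}\bigl(\alpha-P_i(A)\bigr).\tag{1}$$

*Proof.* The densities are analytic and linearly independent, so $L_h\ne0$ almost everywhere for every choice of multipliers. Hence the function
$$\alpha\sum_i\lambda_{ih}+\int\max(L_h,0)\tag{2}$$
has partial derivatives $\alpha-P_i(A_h)$. It attains its minimum on the nonnegative orthant, and the optimality conditions give the first assertion.

Since $\alpha<1$, some multiplier is positive, so $A_h$ is nonempty and proper. It is convex because each $f_i/f_h$ is convex. Identity (1) follows by expanding $\int_{A_h}L_h-\int_AL_h$. □

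The statements below hold for any multipliers with these properties.

**Lemma 3.2.** *We have*
$$\frac12\max_{g\ne h}\int_{A_g\cap A_h}\min(L_g,L_h)\ \le\ \Delta(\alpha)\ \le\ \max_h\sum_{g\ne h}P_h(A_g\cap A_h).\tag{3}$$
*The limit $\alpha$ is prior-free if and only if the $A_h$ are pairwise disjoint. In that case, let $\phi^\circ$ equal $h$ on $A_h$ and $0$ outside these regions. Then $\phi^\circ$ is the Anderson optimal rule for every $\pi$, unique up to null sets.*

*Proof.* By Lemma 3.1, $\pi_h\beta_h\le V(\pi)\le\sum_g\pi_g\beta_g$. Letting $\pi_h\to1$ shows that
$$\sup_\pi\bigl(V(\pi)-B_\pi(\phi)\bigr)=\max_h\bigl(\beta_h-B_h(\phi)\bigr).$$
No point of $A_g\cap A_h$ is allocated to both groups, so adding (1) for $g$ and $h$ gives the lower bound. For the upper bound, allocate $x$ to the least $h$ with $x\in A_h$, if there is one.

If two regions meet, their intersection is open and $\Delta(\alpha)>0$. Otherwise $\phi^\circ$ attains every $\beta_h$, and (1) gives uniqueness. □

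**Lemma 3.3.**

*(a) If $\alpha$ is prior-free and $[\mu_g,\mu_h]$ is an edge of $K$ containing no other mean, then $\lambda_{gh}>0$.*

*(b) If $G=d+1$, the multipliers are unique, and $A_g\cap A_h=\emptyset$ if and only if $\lambda_{gh}\lambda_{hg}\ge1$.*

*Proof.* (a) Perturbing a linear functional that exposes the edge gives a vector $c$ with $\langle c,\mu_g\rangle>\langle c,\mu_h\rangle>\langle c,\mu_i\rangle$ for all other $i$. Then $sc\in A_g$ for large $s$. If $\lambda_{gh}=0$, also $sc\in A_h$ for large $s$, contrary to Lemma 3.2.

(b) The ratios $(f_i/f_h)_{i\ne h}$ fill the open positive orthant. Thus $A_h$, which is unique by (1), determines its multipliers. A point of $A_g\cap A_h$ has $\lambda_{gh}<f_h/f_g<1/\lambda_{hg}$. Conversely, if this interval is nonempty, choose $f_h/f_g$ in it and make the other densities negligible in comparison. □

## 4 Existence of a Prior-Free Rule

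The regions $A_h$ are cylinders over the affine hull of the means, so from now on we take that hull to be $\mathbb R^d$.

For a vertex $\mu_h$ of $K$, let $p_h$ be its nearest point in the convex hull of the other means. Put
$$\delta_h=|\mu_h-p_h|,\qquad u_h=\frac{\mu_h-p_h}{\delta_h},\qquad J_h=\{i\ne h:\langle u_h,\mu_i-p_h\rangle=0\}.$$
The next lemma identifies the constraints that remain binding as the limit tends to zero. It does not require general position.

**Lemma 4.1.** *Let $\mu_h$ be a vertex of $K$. Every sequence $\alpha\to0$ has a subsequence along which the following hold for a fixed nonempty $S\subset J_h$.*

*(a) We have $\lambda_{ih}=0$ for $i\notin J_h$ and $\lambda_{ih}\to\infty$ for $i\in S$. Also $p_h\in\operatorname{conv}\mu_S$.*

*(b) Suppose $\mu_{J_h}$ is affinely independent and $p_h$ is in the relative interior of its convex hull. Then the ratios $\lambda_{ih}/\lambda_{jh}$, $i,j\in J_h$, are bounded.*

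*(c) If $j\in J_h$ and the projection $q$ of $\mu_j$ onto $\operatorname{aff}\mu_S$ lies in $\operatorname{conv}\mu_S$, then $q\in\mu_S$.*

*Proof.* All bounds, and all positive constants $c,C$, are uniform along the tail of the sequence. Pass to a subsequence on which $N=\{i:\lambda_{ih}>0\}$ is fixed, and define
$$F(m)=\log\bigl(\gamma_m(A_h)/\alpha\bigr).$$
Then $F(\mu_i)\le0$ for $i\ne h$, with equality on $N$. If $\bar\Phi(z)=\alpha$, the half-space $\{\langle u_h,x-p_h\rangle>z\}$ satisfies the limits. Hence
$$F(\mu_h)\ge\log\bigl(\bar\Phi(z-\delta_h)/\bar\Phi(z)\bigr)\to\infty.$$
Differentiation gives $\nabla^2F(m)=\operatorname{Cov}_{\gamma_m}(X\mid A_h)-I$. Together with (F4), this yields $-I\preceq\nabla^2F\preceq0$.

*Step 1: the binding means lie in a supporting hyperplane.* Let $\ell$ be the affine function tangent to $F$ at a fixed point of $\mu_N$. Both $F-\ell$ and its gradient are bounded on bounded sets. So $\ell$ is bounded on $\mu_N$, and therefore on bounded subsets of $M=\operatorname{aff}\mu_N$. It follows that $\mu_h\notin M$.

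Let $p$ be the projection of $\mu_h$ onto $M$. Write $\mu_h-p=\delta u$ with $\delta>0$ and $|u|=1$, and put $H=p+u^\perp$. The set $A_h$, and hence $F$ and $\ell$, are invariant under translations orthogonal to all $\mu_i-\mu_h$, $i\in N$. These translations and the directions of $M$ span $u^\perp$. Consequently,
$$F\text{ and its gradient along }H\text{ are bounded on bounded subsets of }H.\tag{4}$$
The slope of $\ell$ in direction $u$ tends to $+\infty$. Since $F(\mu_j)\le0$, we obtain
$$\langle u,\mu_j-p\rangle\le0\qquad(j\ne h).\tag{5}$$

*Step 2: the gradient measures the multipliers.* Put $v_i=\mu_i-p$ for $i\in N$, and write $x=p+tu+y$ with $y\in u^\perp$. Define a number $T$ and a probability vector $(w_i)_{i\in N}$ by
$$\lambda_{ih}e^{(\delta^2-|v_i|^2)/2}=w_ie^{\delta T}.$$
Then
$$A_h=\{t>\tau(y)\},\qquad \tau(y)=T+\frac1\delta\log\sum_{i\in N}w_ie^{\langle v_i,y\rangle}.$$
Since $|\tau(y)-T|\le C|y|$ and $\alpha\to0$, we have $T\to\infty$.

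Pass to a subsequence on which each $Tw_i$ converges in $[0,\infty]$ and some fixed $k$ has $w_k\ge1/G$. Let $S$ consist of the indices for which the limit is positive. Then $k\in S$, and $\lambda_{ih}\to\infty$ for $i\in S$.

For $v$ in a fixed bounded subset of $u^\perp$, let $Q_v$ be the law of $y$ under $\gamma_{p+v}$ conditioned on $A_h$. Its density is proportional to $\bar\Phi(\tau(y))e^{-|y-v|^2/2}$. For $\xi\in u^\perp$,
$$\int e^{\langle\xi,y\rangle}dQ_v=\exp\Bigl(F(p+v+\xi)-F(p+v)+\langle\xi,v\rangle+\tfrac12|\xi|^2\Bigr).$$
By (4), $\int e^{b|y|}dQ_v$ is bounded for each fixed $b$. In particular, some fixed ball $\mathcal B$ has $Q_v(\mathcal B)\ge1/2$.

Let $r=-(\log\bar\Phi)'$. This function is positive and increasing, with $t\le r(t)\le1+|t|$. Put
$$w_i(y)=\frac{w_ie^{\langle v_i,y\rangle}}{\sum_jw_je^{\langle v_j,y\rangle}},\qquad\text{so that}\qquad e^{-C|y|}\le \frac{w_i(y)}{w_i}\le e^{C|y|}.$$
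We have $\alpha e^{F(p+v)}=E\,\bar\Phi(\tau(v+Z))$ for standard normal $Z$ in $u^\perp$. Differentiating in $v$ gives
$$\nabla_vF(p+v)=-\sum_{i\in N}a_i(v)v_i,\qquad a_i(v)=\frac1\delta\int r(\tau(y))\,w_i(y)\,dQ_v.\tag{6}$$
Integrating over $\mathcal B$ bounds $a_i$ below, and the exponential moments bound it above:
$$cTw_i\le a_i(v)\le CTw_i.\tag{7}$$

The gradient in (6) is bounded, while $\sum_ia_i(0)\to\infty$. Thus every limit point $(b_i)$ of the vectors $\bigl(a_i(0)/\sum_ja_j(0)\bigr)_i$ satisfies $\sum_ib_iv_i=0$. By (7), it is supported on $S$. Hence $p\in\operatorname{conv}\mu_S$. Together with (5), this gives $p=p_h$ and $u=u_h$, so $N\subset J_h$. This proves (a).

Under the hypothesis of (b), every such limit point is the vector of barycentric coordinates of $p_h$, which is positive on $J_h$. By (7), the $w_i$ with $i\in J_h$ are bounded away from zero. This proves (b).

*Step 3: uniform concavity.* Let $U=\operatorname{span}\{v_i:i\in S\}$. Since $p\in\operatorname{conv}\mu_S$, we have $\operatorname{aff}\mu_S=p+U$, and the vectors $v_i-v_k$, $i\in S$, span $U$.

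Let $j$ and $q$ be as in (c). Both $\mu_j$ and $q$ lie in $H$, and their difference is orthogonal to $U$. By (7), $a_i(v)\to0$ uniformly for $i\in N\setminus S$. Integrating (6) along the segment between them gives
$$F(q)=F(\mu_j)+o(1)\le o(1).\tag{8}$$

The density of $Q_v$ is proportional to $e^{-W}$, where
$$\begin{aligned}\nabla^2W&=I+r'(\tau)\nabla\tau\nabla\tau^T+r(\tau)\nabla^2\tau\\ &\succeq I+\frac{r(\tau)}{\delta}\sum_{i<i'}w_i(y)w_{i'}(y)(v_i-v_{i'})(v_i-v_{i'})^T.\end{aligned}$$
On $\mathcal B$ we have $r(\tau)w_i(y)w_k(y)\ge c$ for $i\in S$. So for every unit vector $e\in U$, we have $\nabla^2W\succeq I+c\,ee^T$ on $\mathcal B$, while $\nabla^2W\succeq I$ everywhere. By (F5),
$$e^T\nabla^2F(p+v)\,e=\operatorname{Var}_{Q_v}\langle e,y\rangle-1\le-\frac{c}{2(1+c)}.$$
Therefore $F(m)+c'|m|^2$ is concave on $\operatorname{conv}\mu_S$ for a fixed $c'>0$.

Write $q=\sum_{i\in S}t_i\mu_i$ as a convex combination. Since $F$ vanishes on $\mu_S$,
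$$F(q)\ge c'\sum_{i\in S}t_i|\mu_i-q|^2.$$
The sum does not depend on $\alpha$, so (8) forces it to be zero. This proves (c). □

We next treat the means that are not vertices. Let $R_h=\{f_h>f_i\text{ for all }i\ne h\}$. These open sets are pairwise disjoint.

**Lemma 4.2.** *Suppose the means are in general position and $\mu_h$ is not a vertex of $K$. For sufficiently small $\alpha$, the sets $A_h$ are uniformly bounded and contained in $R_h$.*

*Proof.* By general position and Carathéodory's theorem, any set of other means whose convex hull contains $\mu_h$ affinely spans $\mathbb R^d$. In particular, $\mu_h$ is interior to $K$. Put $\ell_i=\log(f_i/f_h)$ for $i\neq h$. The maximum of these affine functions tends to infinity at infinity, and it has a negative value $-2a$ at $\mu_h$.

Comparing $A_h$ with the ball about $\mu_h$ whose largest $P_i$-probability, $i\ne h$, equals $\alpha$ shows that $\beta_h\ge e^a\alpha$ for small $\alpha$. Let $\bar x\in A_h$ be the mean of $P_h$ conditioned on $A_h$. By Jensen's inequality,
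$$\ell_i(\bar x)\le\log\bigl(P_i(A_h)/\beta_h\bigr)\le-a.$$
Thus $\bar x$ stays in a compact subset of $R_h$. Since $A_h=\{\psi<1\}$ with $\psi=\sum_i\lambda_{ih}e^{\ell_i}$, the multipliers are also bounded.

Any sequence $\alpha\to0$ therefore has a subsequence with $\bar x\to x^*\in R_h$, $\lambda_{ih}\to\lambda_i^*$, and $\psi\to\psi^*$ locally uniformly. We have $\psi^*\ge1$ everywhere, since otherwise $A_h$ would eventually contain a fixed ball. Also $\psi^*(x^*)\le1$. Hence $\nabla\psi^*(x^*)=0$, which places $\mu_h$ in the convex hull of the means with $\lambda_i^*>0$.

These means span $\mathbb R^d$, so $\psi^*$ is strictly convex. On any fixed sphere about $x^*$, eventually $\psi>1$. The convex sets $A_h$ contain $\bar x$, so they shrink to $x^*$. The lemma follows. □

**Theorem 4.3.** *Let the means be in general position. Every sufficiently small $\alpha$ is prior-free in each of the following cases.*

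*(i) $d=1$.*

*(ii) $d=2$, and for every three consecutive vertices $\mu_a,\mu_h,\mu_b$ of $K$, the triangle they span contains no other mean and has acute angles at $\mu_a$ and $\mu_b$.*

*(iii) $d\ge3$, $G=d+1$, and $K$ is a nonobtuse simplex with no right-angled triangular face.*

*In every other case, no sufficiently small $\alpha$ is prior-free. If $G=3$ and the means form a right or obtuse triangle, no $\alpha\in(0,1)$ is prior-free.*

*Proof. Sufficiency.* We show that $A_h\subset R_h$ for small $\alpha$. By Lemma 4.2, we may assume that $\mu_h$ is a vertex, and it suffices to argue along the subsequences of Lemma 4.1.

We claim that each $\mu_j-\mu_h$ is a nonnegative combination of the vectors $\mu_i-\mu_h$, $i\in S$. In case (i) this is immediate.

In case (ii), $p_h$ lies strictly between the neighboring vertices $\mu_a$ and $\mu_b$, and $J_h=\{a,b\}$. Lemma 4.1(a) forces $S=\{a,b\}$, which gives the claim.

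In case (iii), (F1) shows that $p_h$ is the foot of the altitude from $\mu_h$, so $J_h=\mathcal G\setminus\{h\}$. Suppose $j\in J_h\setminus S$. The face with vertices $\mu_{S\cup\{j\}}$ is nonobtuse, so $\mu_j$ projects into $\operatorname{conv}\mu_S$. By Lemma 4.1(c), its projection is some $\mu_a$ with $a\in S$. Then $\mu_j-\mu_a$ is orthogonal to both $p_h-\mu_a$ and $u_h$, and hence to $\mu_h-\mu_a$. This gives a right-angled triangular face, which is excluded. So $S=J_h$, and the claim holds.

On $A_h$ we have $f_h>\lambda_{ih}f_i$. Therefore $\sup_{x\in A_h}\langle\mu_i-\mu_h,x\rangle\to-\infty$ for $i\in S$. By the claim, the same holds for all $i\ne h$, and so eventually $A_h\subset R_h$.

*Necessity.* Suppose $d\ge2$ and there are prior-free limits tending to zero. By Lemmas 3.3(a) and 4.1(a), every neighbor of a vertex $\mu_h$ has its index in $J_h$. A vertex has at least $d$ neighbors, while general position gives $|J_h|\le d$. Thus each vertex has exactly $d$ neighbors. The vertex projects to $p_h$, a point of their convex hull, and their hyperplane strictly separates it from all remaining means.

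Let $d=2$. We have obtained (ii), except that an angle, say the one at $\mu_a$, might be right. In that event $p_h=\mu_a$. Choose $\lambda$ so that the half-plane $\{f_h>\lambda f_a\}$ has $P_a$-probability $\alpha$. It satisfies every limit, because
$$\langle\mu_h-\mu_a,\mu_i-\mu_a\rangle\le0\qquad(i\ne h).$$
It is therefore a valid choice in Lemma 3.1 with $\lambda_{bh}=0$, contradicting Lemma 3.3(a). When $G=3$ and the angle at $\mu_a$ is right or obtuse, this half-plane argument applies to every $\alpha$, which proves the last assertion.

Let $d\ge3$. The facets of $K$ are simplices by general position, so $K$ is a simplex by (F3). The separation property excludes further means, and (F1) shows that $K$ is nonobtuse.

Suppose a triangular face has a right angle at $\mu_a$. Then the Gram matrix of the vectors $\mu_i-\mu_a$, $i\ne a$, has a zero entry. Its inverse is a Gram matrix of inward facet normals, so it is reducible by (F2). Both matrices are therefore block diagonal after reordering. That is, $\mathcal G\setminus\{a\}$ splits into nonempty sets $\mathcal G_1,\mathcal G_2$ with
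$$\mu_i-\mu_a\perp\mu_j-\mu_a\qquad(i\in\mathcal G_1,\ j\in\mathcal G_2).$$
Take $h\in\mathcal G_1$ and apply Lemma 3.1 to the groups in $\mathcal G_1\cup\{a\}$ alone. The resulting region $A$ is invariant under translation by $\mu_j-\mu_a$ for $j\in\mathcal G_2$. Hence $P_j(A)=P_a(A)\le\alpha$. So $A$ is a valid choice for the full problem with $\lambda_{jh}=0$, again contradicting Lemma 3.3(a). □

To measure the cost when the priors do matter, define for each vertex $\mu_h$
$$\Gamma_h=\{x:\langle\mu_h-\mu_i,x\rangle\ge\delta_h\text{ for all }i\in J_h\},$$
and put
$$\kappa=\min_{g\ne h}\ \min_{x\in\Gamma_g\cap\Gamma_h}|x|^2.$$
Here $g,h$ range over vertices, and a minimum over the empty set is infinite. Each inner minimum is a convex quadratic program.

**Theorem 4.4.** *Let the means be in general position, and suppose that $p_h$ lies in the relative interior of $\operatorname{conv}\mu_{J_h}$ for every vertex $\mu_h$. If $\kappa=\infty$, then $\Delta(\alpha)=0$ for all sufficiently small $\alpha$. Otherwise $\kappa>1$ and*
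$$\Delta(\alpha)=\alpha^{\kappa+o(1)}\qquad(\alpha\to0).$$

The hypotheses hold for almost every configuration of $G\ge d+1$ points in $\mathbb R^d$, since their failure imposes an exact affine dependence or orthogonality relation.

*Proof.* For a vertex $\mu_h$, put $T_h=\delta_h^{-1}\log\sum_i\lambda_{ih}$. Apply Lemma 4.1(a) and (b) to arbitrary sequences. We find that $T_h\to\infty$, that the multipliers outside $J_h$ eventually vanish, and that $\log\lambda_{ih}=\delta_hT_h+O(1)$ on $J_h$. So for some constant $b$ and all small $\alpha$,
$$A_h\subset(T_h-b)\Gamma_h,\qquad L_h\ge f_h/2\ \text{ on }(T_h+b)\Gamma_h.\tag{9}$$

Let $\Gamma$ be a closed convex set with nonempty interior, and let $f$ be one of the densities or the minimum of two. As $s\to\infty$,
$$\log\int_{s\Gamma}f=-\frac{s^2}{2}\Bigl(\min_\Gamma|x|^2+o(1)\Bigr).\tag{10}$$
The upper bound is a radial tail estimate. For the lower bound, integrate over a unit ball about $sx$, where $x$ is an interior point near the minimizer. Estimate (10) applies to $\Gamma_h$ and to every nonempty $\Gamma_g\cap\Gamma_h$, since doubling a point of either set makes all its defining inequalities strict.

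The vector $\delta_hu_h$ is a convex combination of the $\mu_h-\mu_i$, $i\in J_h$, so $\langle u_h,x\rangle\ge1$ on $\Gamma_h$. Since $u_h\in\Gamma_h$, it is the unique point of least norm. The vectors $u_h$ are distinct, because $\langle u_h,\cdot\rangle$ is maximized over the means only at $\mu_h$. Hence $\kappa>1$.

For $i\in J_h$ we have $P_i(A_h)=\alpha$, so (9) and (10) give $T_h\sim\sqrt{2\log(1/\alpha)}$ for every vertex. By Lemma 4.2 and (9), the region of a nonvertex eventually meets no other region. Substituting (9) into both sides of (3) and applying (10) completes the proof. □

## 5 Consistency without Prior Probabilities

Let $\widehat P_h$ be the empirical distribution of the first $n_h$ terms of an i.i.d. sequence from $P_h$. We let $n=\sum_hn_h\to\infty$ with every $n_h/n$ bounded away from zero. These proportions need not converge or resemble the true priors.

Given positive input priors $\rho$, DAMIP selects parameters $\theta_{ih}\ge0$. Its rule $\phi$ allocates an observation according to the largest of the scores
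$$0,\qquad \rho_h\Bigl(f_h-\sum_{i\ne h}\theta_{ih}f_i\Bigr)\quad(h\in\mathcal G),$$
with ties going to the least index. The parameters used in [5] are the products $\rho_h\theta_{ih}$. The program is
$$\max_\theta\ \sum_hn_h\widehat P_h\{\phi=h\}\quad\text{subject to}\quad\widehat P_i\{\phi=h\}\le\alpha\quad(i\ne h).$$

**Theorem 5.1.**

*(a) If $\alpha$ is prior-free, then with probability one, every sequence $\phi_n$ of DAMIP solutions, for every sequence of input priors, satisfies $P_i\{\phi_n\ne\phi^\circ\}\to0$ for all $i$.*

*(b) If $\alpha$ is not prior-free, no sequence of rules satisfies both $\limsup_nP_i\{\phi_n=h\}\le\alpha$ for all $i\ne h$ and $B_\pi(\phi_n)\to V(\pi)$ for all $\pi$.*

*Proof.* (a) Each region is an intersection of at most $G$ half-spaces in the vector $(f_1,\dots,f_G)$. These sets form a VC class. So the largest discrepancy $\varepsilon_n$ between any $\widehat P_i$ and $P_i$ on them tends to zero almost surely [7]. We work on this event.

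For $s>1$, put $A_h^s=\{f_h>s\sum_i\lambda_{ih}f_i\}$. The set $A_h\setminus A_h^s$ has nonempty interior, so $P_i(A_h^s)<\alpha$ for $i\neq h$. The $A_h^s$ are disjoint, so they are the regions given by $\theta=s\lambda$, whatever $\rho$ is. This choice is eventually feasible for DAMIP. Comparing $\phi_n$ with it and then letting $s\downarrow1$ gives
$$\limsup_n\sum_h\frac{n_h}{n}\bigl(\beta_h-B_h(\phi_n)\bigr)\le0.$$
On the other hand, (1) gives
$$\beta_h-B_h(\phi_n)\ge\int_{\{\phi_n=h\}\triangle A_h}|L_h|-\varepsilon_n\sum_i\lambda_{ih}.$$
Each integral therefore tends to zero. Since $L_h\ne0$ almost everywhere, (a) follows.

(b) The second condition, with $\pi_h\to1$, implies $\liminf_nB_h(\phi_n)\ge\beta_h$ for each $h$. Choose two overlapping regions. The first condition and (1) give
$$\liminf_n\bigl(\beta_g-B_g(\phi_n)+\beta_h-B_h(\phi_n)\bigr)\ge\int_{A_g\cap A_h}\min(L_g,L_h)>0,$$
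which is a contradiction. □

For affinely independent means, the input priors eventually have no effect at all. The hypothesis of the next theorem holds at all small limits for each simplex allowed by Theorem 4.3, since that proof shows that all multipliers tend to infinity.

**Theorem 5.2.** *Suppose $G=d+1$ and $\lambda_{gh}\lambda_{hg}>1$ for all $g\ne h$. Put $D_h=\{f_h>\sum_i\theta_{ih}f_i\}$. With probability one, there is an $n_0$ such that the following holds for all $n\ge n_0$ and all $\rho$. The parameters $\theta$ solve DAMIP if and only if they solve the $G$ separate problems*
$$\max\ \widehat P_h(D_h)\quad\text{subject to}\quad\widehat P_i(D_h)\le\alpha\quad(i\ne h).\tag{11}$$
*The optimal regions $D_h$ are disjoint, so the set of optimal classifiers does not depend on $\rho$.*

*Proof.* Work again on the event $\varepsilon_n\to0$. For any sequence of DAMIP solutions, $\{\phi_n=h\}\subset D_h\subset\{\phi_n\ne0\}$. Theorem 5.1 gives
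$$P_h(A_h\setminus D_h)\to0,\qquad P_h\Bigl(D_h\setminus\bigcup_gA_g\Bigr)\to0.\tag{12}$$
The proof of Theorem 5.1(a), applied to one group, gives (12) for solutions of (11) as well.

We show that (12) implies $\theta\to\lambda$. Identify $\mathbb R^d$ with the open probability simplex through the diffeomorphism $x\mapsto(f_1,\dots,f_G)/\sum_if_i$. Normalize the linear form defining $D_h$ to unit length, and let $\ell$ be a limit point. The set $D=\{\ell>0\}$ is open and connected, and $A_h\subset D\subset\bigcup_gA_g$ up to null sets.

The relatively closed sets $\{L_g\ge0\}$ are pairwise disjoint by hypothesis. They cover $D$, so $D\subset\{L_h\ge0\}$. Hence $D=A_h$, and $\ell$ is a positive multiple of $L_h$. This proves the convergence.

The sequences were arbitrary. Thus for large $n$, all solutions of either problem, for all $\rho$, have $\theta_{gh}\theta_{hg}>1$, and their regions $D_h$ are disjoint. A DAMIP solution is then feasible for every problem (11), and solutions of (11) combine into a feasible DAMIP solution. For these parameters the DAMIP objective is a positively weighted sum of the objectives in (11). The two solution sets therefore coincide. □

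## 6 Application to the Simulation Configurations

### 6.1 Three Groups

Table 1 lists the five equal-covariance configurations of [5], using the Mahalanobis distances reported there.

*Table 1: Dependence of the Anderson optimal rule on the priors.*

| Config. | Distances | Shape | Prior-free limits |
|---|---|---|---|
| E1 | 1, 1, 1 | equilateral | exactly $\alpha\le\alpha^*$, where $0.10<\alpha^*<0.14$ |
| E2 | 3, 3, 3 | equilateral | exactly $\alpha\le P_2\{f_1>f_2+f_3\}$ |
| E3 | 1, 1, 2 | collinear | all sufficiently small $\alpha$ |
| E4 | 3, 3, 1 | acute | all sufficiently small $\alpha$ |
| E5 | 2, 3, 4 | obtuse | none, and $\Delta(\alpha)=\alpha^{8/3+o(1)}$ |

For a regular simplex, uniqueness and symmetry make all multipliers equal, and their common value decreases with $\alpha$. By Lemma 3.3(b), the prior-free limits are exactly
$$\alpha\le\alpha^*=P_2\Bigl\{f_1>\sum_{i\ne1}f_i\Bigr\}.$$
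For E1, with $y\sim N(1/2,1)$,
$$\alpha^*=E\,\bar\Phi\Bigl(\tfrac2{\sqrt3}\bigl[\tfrac14+\log2+\log\cosh(y/2)\bigr]\Bigr).$$
Using $0\le\log\cosh(y/2)\le y^2/8$ and the convexity of $\bar\Phi$ on the positive axis, we get $\bar\Phi(1.27)<\alpha^*<\bar\Phi(1.089)$. Thus the 5% limit tested in [5] is prior-free for E1, and the 15% limit is not.

For a triangle with obtuse angle $\omega$ at $\mu_a$, the sets $\Gamma_g,\Gamma_h$ of the other two vertices are half-planes at distance one from the origin. Their normals make angle $\omega$, and $\Gamma_a$ meets neither of them. Hence
$$\kappa=\sec^2(\omega/2).$$
In E5, $\cos\omega=-1/4$, so $\kappa=8/3$.

### 6.2 Effect of Tightening the Limits

With four groups, tightening the limit can make the priors matter again. Take the means $(\pm1,0,0)$ and $(0,\pm1,s)$. At $s=1$ the dihedral angles are $60^\circ$ and $90^\circ$, and every face is an acute triangle. So there is an $\alpha$ at which all multipliers exceed one.

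The multipliers are the unique minimizers of (2) and are bounded by $1/\alpha$, so they vary continuously with $s$. The same $\alpha$ is therefore prior-free for some $s<1$. For that $s$, the dihedral angle along the edge joining $(\pm1,0,0)$ is obtuse. By Theorem 4.3, no sufficiently small limit is prior-free.

## 7 Conclusion and Discussion

For normal groups and small limits, the shape formed by the means decides whether constrained discrimination needs prior probabilities. When it does not, DAMIP is consistent with arbitrary input priors. When it does, the cost of not knowing them is generically of smaller order than the limit. Both findings are in line with the stability seen in [5], although those experiments used estimated densities and small samples.

Our results assume known densities, a common covariance matrix, and equal limits. The necessity part of Theorem 4.3 also needs general position. For the eight vertices of a cube, Lemma 4.1(a) forces $S$ to consist of the three neighbors of each vertex, so the sufficiency proof shows that small limits are prior-free. We have not classified such special configurations, and we have found the exact range of prior-free limits only for regular simplices and for triangles that are not acute.
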